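# A Training/Validation Split Theorem with a Nearly Locally Minimax Remainder

Claude

*Autonomous unpublished manuscript*

This paper studies how much is lost, at the validation covariates, when penalty parameters are chosen by a training/validation split. We bound this loss by that of the best selection rule for the given fitted models near the given true function. With $M$ fitted models, Gaussian errors and a fixed confidence level, the split is always within a factor $O(\log\log M)$ of this benchmark. Here the benchmark is computed on a ball of radius $O(\sigma\sqrt{\log M/n_V})$, at a slightly larger noise level. No selection rule can guarantee a factor of smaller order. We also treat continuous families and sub-Gaussian errors.

The $n_V$ validation responses follow the model

$$y=g^*(x)+\epsilon .$$

Write $\|h\|_V^2=n_V^{-1}\sum_{i\in V}h(x_i)^2$, and identify each function with its vector of validation values. Fitting on the training set $T$ produces the class

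$$\mathcal G(T)=\{\hat g(\cdot|\boldsymbol\lambda):\boldsymbol\lambda\in\Lambda\}\subset\mathbb R^{n_V},$$

which we assume to be compact. The selected model, the oracle and the oracle error are

$$\hat g\in\arg\min_{g\in\mathcal G(T)}\|y-g\|_V,\qquad \tilde g\in\arg\min_{g\in\mathcal G(T)}\|g-g^*\|_V,\qquad r=\|\tilde g-g^*\|_V .$$

When the truth is $f$, the excess error of a model $g$ is

$$\mathcal E(f,g)=\|g-f\|_V^2-\min_{g'\in\mathcal G(T)}\|g'-f\|_V^2 .$$

Let $N(u)$ be the covering number of $\mathcal G(T)$ by closed $\|\cdot\|_V$-balls of radius $u$, and let $\psi(R)=\int_0^R\sqrt{\log N(u)}\,du$. Throughout, $Z$ is a standard Gaussian vector, and $c,C$ are positive universal constants that may change from line to line. Except in Section 6, we condition on $T$ and on the validation covariates.

Our assumption on the errors is

$$\mathbb E F(\epsilon)\le \mathbb E F(\sigma Z)\quad\text{for every convex }F:\mathbb R^{n_V}\to\mathbb R. \tag{N}$$

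Independent $N(0,\sigma^2)$ errors satisfy (N). By van Handel (2025, Theorem 1.1), so does any centered vector with $Pr(|v^\top\epsilon|>bx)\le 2e^{-x^2/2}$ for all Euclidean unit vectors $v$ and all $x\ge0$, with $\sigma=Cb$. In particular (N) covers independent, centered sub-Gaussian errors.

Our starting point is Theorem 3 of the note *Training/Validation Split Theorem* (2016); see Feng and Simon (2020) for a published form. Up to constants depending on the noise, it bounds $\mathcal E(g^*,\hat g)$ with high probability by any $\delta^2$ such that

$$\sqrt{n_V}\,\delta^2\gtrsim\psi(\delta)\vee\delta\vee\psi(4r)\vee r. \tag{1}$$

This remainder depends only on the entropy and on $r$, and it can be too large by a power of $n_V$. We compare the split with the following quantity instead.

**The benchmark.** A *selection rule* is a measurable, possibly randomized, map $\check g$ from the responses to $\mathcal G(T)$. Let $\Delta_t(\rho,\tau)$ be the infimum of all $\Delta\ge 0$ for which some selection rule satisfies

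$$Pr\big(\mathcal E(f,\check g(f+\tau Z))>\Delta\big)\le e^{-t}\quad\text{whenever }\|f-g^*\|_V\le\rho. \tag{2}$$

The rule in (2) may be designed with knowledge of $g^*,\rho,\tau$ and $t$. Thus $\Delta_t$ is the smallest remainder that a sharp oracle inequality for selection can have on this ball. It is nondecreasing in $\rho$. It is also nondecreasing in $\tau$, since a rule can add noise.

**Earlier work.** Lecué and Mitchell (2012) give entropy bounds for cross-validation, and Nguyen and Nguyen (2026) give bounds for tuning piecewise polynomial objectives. Finer upper bounds for empirical minimizers use localized or offset complexities (Bartlett and Mendelson 2006; Koltchinskii 2006; Liang, Rakhlin and Sridharan 2015). Part (a) of our Theorem 1 is a variant of these. The related lower bounds of Bartlett and Mendelson (2006) and Lecué and Mendelson (2010) concern the empirical minimizer itself. Rigollet and Tsybakov (2012) bound all selection rules from below on a specially built class.

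The closest results are those on optimality for a given class. For convex classes containing the truth, Chatterjee (2014) shows that least squares is admissible up to a constant. In the same setting, Kur, Putterman and Rakhlin (2023) show that it is locally minimax wherever its bias is small. For linear objectives, Yang and Yuan (2026) identify the global minimax regret with a Gaussian width, and study local rates asymptotically in fixed dimension. Nonasymptotic local benchmarks based on two points appear in Cai and Low (2015).

Our contributions are Theorem 1(b) and the matching Theorem 3. To our knowledge, Theorem 1(b) is the first finite-sample comparison with the local minimax remainder that holds for every compact class and every truth. The comparison is among selection rules. Procedures that average fitted models can do better (Dai, Rigollet and Zhang 2012).

The sections are as follows.

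1. Theorem 1 gives a remainder that is never of larger order than (1), and bounds it by the benchmark.
2. Theorem 2 treats fits that are Lipschitz in the penalty parameters.
3. Corollary 1 lets the range of the penalty parameters grow polynomially.
4. Two examples show the size of the gain over (1).
5. Theorem 3 shows that the factor, the radius and the noise inflation are needed by every rule.
6. We allow the training data to be random.
7. The Appendix proves the three lemmas behind Theorem 1(b).

## 1 Theorem 1

Let $\Phi(z)=\mathcal E(g^*+z,\tilde g)$ be the cost of keeping the oracle after the truth moves by $z$. Define

$$m(s)=\text{the smallest median of }\Phi(sZ),\qquad \omega(a)=\max_{\|z\|_V\le a}\Phi(z).$$

Assume (N). For $t\ge2$ and $0<\eta\le1$, put

$$\delta_t^2=\frac6\eta\, m\big((1+\eta/2)\sigma\big)+\omega\Big(\frac{13\sigma}{\eta}\sqrt{\frac t{n_V}}\Big).$$

**(a) Oracle inequality.** With probability at least $1-e^{-t}$,

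$$\|\hat g-g^*\|_V^2\le\|\tilde g-g^*\|_V^2+\delta_t^2 .$$

**(b) Comparison with the best rule.** Choose $(H,\zeta)$ in either of the following ways:

- $H\ge\log(8N(u))$ and $\zeta=\sigma\psi(u)/\sqrt{n_V}$, for any $u\ge0$ with $N(u)<\infty$;
- $H\ge 2d\vee2$ and $\zeta=0$, where $d$ is the dimension of the affine hull of $\mathcal G(T)$.

Then

$$\delta_t^2\le \frac{C\log H}{\eta^{3}}\,\Delta_t\big(\rho,(1+\eta)\sigma\big)+\frac{C\zeta}{\eta},
\qquad \rho=\frac{\sigma}{\sqrt{n_V}}\Big(3\sqrt H\vee\frac{13\sqrt t}{\eta}\Big). \tag{3}$$

In particular, if $\mathcal G(T)$ has $M$ elements, we may take $u=0$ and $H=\log(8M)$. With probability at least $1-e^{-t}$,

$$\|\hat g-g^*\|_V^2\le\|\tilde g-g^*\|_V^2+C\eta^{-3}\log\log(8M)\;\Delta_t\big(\rho,(1+\eta)\sigma\big).$$

**(c) Comparison with the entropy bound.** Take $\eta=1$. If $\delta>0$ and $\sqrt{n_V}\,\delta^2\ge\sigma(\psi(\delta)+\psi(r))$, then

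$$\delta_t^2\le C\Big(\delta^2+\sigma r\sqrt{\frac t{n_V}}+\frac{\sigma^2t}{n_V}\Big).$$

Parts (a) and (c) contain the 2016 theorem. Suppose (1) holds with a large enough multiple of $\sigma$ as its constant. Apply (c) to a small multiple of $\delta$, with $t=c\,n_V\sigma^{-2}(\delta^4/r^2\wedge\delta^2)$. This gives $Pr(\mathcal E(g^*,\hat g)\ge\delta^2)\le e^{2-t}$, a bound that is trivially true when $t<2$. Up to constants, it is the tail bound stated there.

### Proof

**1. Normalization**

Divide all vectors by $\sigma$ and use the Euclidean norm $|\cdot|$ and inner product. This multiplies all distances by $\sqrt{n_V}/\sigma$ and removes $\sigma$ and $n_V$ from the formulas above. We use these units here, in the proof of Theorem 3, and in the Appendix.

For $g\in\mathcal G(T)$, define the affine function

$$A_g(z)=|g^*+z-\tilde g|^2-|g^*+z-g|^2=2\langle z,g-\tilde g\rangle-\mathcal E(g^*,g).$$

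Then

$$\Phi(z)=\max_g A_g(z),\qquad \mathcal E(g^*+z,g)=\Phi(z)-A_g(z). \tag{4}$$

So $\Phi$ is convex and nonnegative, and $\Phi(0)=0$. Set $s=1+\eta/2$ and $\tau=1+\eta$.

**2. Proof of (a)**

The set $S=\{a:\Phi(sa)\le m(s)\}$ is closed and convex, and has Gaussian measure at least $1/2$. The distance $F$ to $S$ is convex and 1-Lipschitz. By Cauchy–Schwarz, $(\mathbb EF(Z))^2\le\frac12\mathbb EF(Z)^2$. Hence $(\mathbb EF(Z))^2\le\operatorname{Var}F(Z)\le1$ by Fact 1 of the Appendix.

For $x>0$ the function $e^{xF}$ is convex, so (N) and Fact 1 give $\mathbb Ee^{xF(\epsilon)}\le e^{x+x^2/2}$. Therefore, with probability at least $1-e^{-t}$, we can write

$$\epsilon=a+h,\qquad a\in S,\qquad |h|\le1+\sqrt{2t}\le\tfrac{13}{6}\sqrt t .$$

Write $\mathcal E=\mathcal E(g^*,\hat g)$. The definition of $\hat g$ gives $A_{\hat g}(\epsilon)\ge0$, so on this event

$$\mathcal E\le2\langle a,\hat g-\tilde g\rangle+2\langle h,\hat g-\tilde g\rangle
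\le\frac{m(s)+\mathcal E}{s}+\frac\eta6\big(\Phi(6h/\eta)+\mathcal E\big).$$

Since $1-1/s\ge\eta/3$, rearranging yields $\mathcal E\le 6m(s)/\eta+\omega(13\sqrt t/\eta)$.

**3. Proof of (b)**

Fix $\Delta>\Delta_t(\rho,\tau)$ and a rule satisfying (2). Call a random vector $\theta$ a *witness at level $\mu$* if

$$s|\theta|\le\rho\ \text{ a.s.},\qquad \Phi(s\theta)\ge\mu\ \text{ a.s.},\qquad
\mathbb Ee^{\langle v,\theta\rangle}\le4e^{|v|^2/2}\ \text{ for all }v. \tag{5}$$

The Appendix proves three statements.

- **Lemma 1.** There is a witness at level $m(s)-C\zeta$ with $|\theta|^2\le2H$.
- **Lemma 2.** Let $\alpha=s/\tau$. A witness $\theta$ at level $\mu$ yields a witness $\theta'$ at level $\mu-\Delta$ with $\mathbb E|\theta'|^2\le\alpha\,\mathbb E|\theta|^2+5/(1-\alpha)$.
- **Lemma 3.** If $|z|\le\rho$, then $\Phi(z)\le\big(4+16|z|^2/(\tau^2t)\big)\Delta$.

Lemma 2 is the main step. It uses the competing rule to shrink a witness by a constant factor, while lowering its level by only $\Delta$.

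Start from Lemma 1 and apply Lemma 2 a total of $k=\lceil4\eta^{-1}\log(2H)\rceil$ times. Since $1-\alpha\ge\eta/4$, the final witness has second moment at most

$$2H\alpha^k+5/(1-\alpha)^2\le1+80/\eta^2 .$$

So it has a realization $\vartheta$ with $|\vartheta|^2\le1+80/\eta^2$ that satisfies the first two conditions in (5). Lemma 3, applied to $z=s\vartheta$, gives

$$m(s)-C\zeta-k\Delta\le\Phi(s\vartheta)\le(12+640/\eta^2)\Delta .$$

As $H\ge2$, it follows that $m(s)\le C\eta^{-2}(\log H)\Delta+C\zeta$. Because $13\sqrt t/\eta\le\rho$, Lemma 3 also gives $\omega(13\sqrt t/\eta)\le C\eta^{-2}\Delta$. Substitute both bounds into $\delta_t^2$ and let $\Delta$ decrease to $\Delta_t(\rho,\tau)$.

**4. Proof of (c)**

Every $g$ in the class satisfies $|g-\tilde g|\le2r+\mathcal E(g^*,g)^{1/2}$. By (4), this implies $\omega(a)\le4ra+a^2$, which accounts for the two terms involving $t$.

It remains to bound $m(3/2)$. Let $B\ge1$ and suppose $\Phi(3Z/2)>B^2\delta^2$. Then some $g$ satisfies $3\langle Z,g-\tilde g\rangle>B^2\delta^2+\mathcal E(g^*,g)$. The right side lies in $[4^jB^2\delta^2,4^{j+1}B^2\delta^2)$ for some $j\ge0$, and then $|g-\tilde g|\le2r+2^{j+1}B\delta$.

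The function $\psi$ is concave and vanishes at zero, so

$$\psi(2r+2^{j+1}B\delta)\le2^{j+1}B\big(\psi(r)+\psi(\delta)\big)\le2^{j+1}B\delta^2 .$$

By Fact 2 and Markov's inequality,

$$Pr\big(\Phi(3Z/2)>B^2\delta^2\big)\le\sum_{j\ge0}\frac{C\,2^{j+1}B\delta^2}{4^jB^2\delta^2}=\frac{4C}B .$$

For a large universal $B$ this is at most $1/2$, so $m(3/2)\le B^2\delta^2$. ∎

## 2 Theorem 2: Lipschitz fits

Let $\Lambda=[\lambda_{min},\lambda_{max}]^J$. Assume (N), and assume that on $\Lambda$

$$\|\hat g(\cdot|\boldsymbol\lambda)-\hat g(\cdot|\boldsymbol\lambda')\|_V\le L\|\boldsymbol\lambda-\boldsymbol\lambda'\|_2 .$$

Put $D=L\sqrt J(\lambda_{max}-\lambda_{min})$. For $u>0$, let $H=3J+J\log(1+D/u)$. Let $t\ge2$ and $0<\eta\le1$, and define $\rho$ by (3). Then, with probability at least $1-e^{-t}$,

$$\|\hat g-g^*\|_V^2\le\|\tilde g-g^*\|_V^2+\frac{C\log H}{\eta^3}\,\Delta_t\big(\rho,(1+\eta)\sigma\big)+\frac{C\sigma u}{\eta}\sqrt{\frac H{n_V}} .$$

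### Proof

**1. Bound the entropy**

Cut each side of $\Lambda$ into $\lceil D/u\rceil\vee1$ equal pieces. The image of each subcube has diameter at most $u$. So $N(u)\le(1+D/u)^J$, and $H\ge\log(8N(u))$. The covering bound holds at every scale, so Jensen's inequality gives

$$\psi(u)\le u\Big[J\int_0^1\log\Big(1+\frac D{uv}\Big)dv\Big]^{1/2}\le u\big[J+J\log(1+D/u)\big]^{1/2}\le u\sqrt H .$$

**2. Use Theorem 1**

Combine parts (a) and (b), with $\zeta\le\sigma u\sqrt{H/n_V}$. ∎

## 3 Corollary 1 with a polynomial range of penalties

In the setting of Theorem 2, let $n=n_T+n_V\ge3$ be the total sample size. Suppose $J\le n$ and $D\le\sigma n^\kappa$ for some $\kappa\ge0$. There is a constant $C_{\kappa,\eta}$ such that, with probability at least $1-e^{-t}$,

$$\|\hat g-g^*\|_V^2\le\|\tilde g-g^*\|_V^2+C_{\kappa,\eta}\Big[\log(2J\log n)\,\Delta_t\big(\rho_n,(1+\eta)\sigma\big)+\frac{\sigma^2}{n^3}\Big],$$

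where $\rho_n^2=C_{\kappa,\eta}\,\sigma^2(J\log n+t)/n_V$.

### Proof

Take $u=\sigma n^{-4}$ in Theorem 2. Then $H\le C(1+\kappa)J\log n$, and the claim follows because $\Delta_t$ is nondecreasing in the radius. ∎

For fixed $t$, the squared radius $\rho_n^2$ has the order of the near-parametric term $J\log n/n_V$ of Feng and Simon. When $r^2$ dominates that term, all truths in the ball have oracle error $(1+o(1))r$. The split is then being compared with the best rule on problems of essentially the same oracle error.

## 4 Understanding the size of the remainder

Condition (1) forces a remainder of order at least $r/\sqrt{n_V}$. The two examples below show that $\delta_t^2$ can be much smaller. Their upper rates are familiar from convexity and margin conditions (see Koltchinskii 2006). Theorem 1 reaches them without taking such conditions as input. We set $\eta=1$, and let $P$ be the orthogonal projection onto the span of $\mathcal G(T)-\tilde g$.

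**Convex families.** If $\mathcal G(T)$ is convex of dimension $d$, then $\mathcal E(g^*,g)\ge\|g-\tilde g\|_V^2$. Hence $\Phi(z)\le\|Pz\|_V^2$, and

$$\delta_t^2\le C\sigma^2(d+t)/n_V$$

whatever the oracle error. An example is ridge regression with $J$ groups of coefficients and an orthonormal training design. Its fits have the form $\sum_j\hat g_j/(1+\lambda_j)$, so over a box of nonnegative penalties they form a convex set with $d\le J$.

**Curves with equal oracle error.** Let $\sigma=1$ and $g^*=0$, and let $e_1,e_2$ be orthonormal for $\|\cdot\|_V$. For $p\ge2$, consider

$$\hat g(\cdot|\lambda)=\sqrt{1+\lambda^p}\,(e_1\cos\lambda+e_2\sin\lambda),\qquad0\le\lambda\le1 .$$

Every such family is Lipschitz and has $r=1$, so (1) gives a remainder of order at least $n_V^{-1/2}$.

The model with parameter $\lambda$ has excess error $\lambda^p$, and its distance from $\tilde g$ lies between $\lambda\sin1$ and $3\lambda/2$. So $\omega(a)\asymp a^{p/(p-1)}$ for $a\le13$, with constants depending on $p$. Also $m(3/2)\le\omega(3/\sqrt{n_V})$, because $\|PZ\|_V\le2/\sqrt{n_V}$ with probability at least $1/2$. Thus, for $2\le t\le n_V$,

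$$\delta_t^2\asymp(t/n_V)^{p/(2p-2)} .$$

Every exponent in $(1/2,1]$ occurs. Theorem 1(b), with $d=2$, shows that no selection rule improves on this order over the ball of radius $13\sqrt{t/n_V}$ at noise level 2.

## 5 Theorem 3: lower bounds for every selection rule

Let the errors be independent $N(0,\sigma^2)$. In each case below there are finite classes of arbitrarily large size $M$, on validation sets of suitable size, with the following property. For every selection rule $\check g$ there is a truth $g^*$ at which the bound on $\Delta_2$ holds, and at which the bound on $\mathcal E=\mathcal E(g^*,\check g)$ holds with probability at least $1/2$.

**(a) The factor.**

$$\mathcal E\ge c\,\frac{\sigma^2}{n_V}\log\log M,\qquad \Delta_2\Big(\frac{\sigma\log M}{\sqrt{n_V}},\,2\sigma\Big)\le\frac{48\sigma^2}{n_V}.$$

**(b) The noise inflation.** For any $A>0$ fixed in advance,

$$\mathcal E\ge c\,\frac{\sigma^2}{n_V}\sqrt{\log M},\qquad \Delta_2\Big(A\sigma\sqrt{\frac{\log M}{n_V}},\,\sigma\Big)\le C\,\frac{\sigma^2}{n_V}\sqrt{\log\log M}.$$

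**(c) The radius.** For all $\tau>0$,

$$\mathcal E\ge c\,\frac{\sigma^2}{n_V}\sqrt{\log M},\qquad \Delta_2\Big(\frac\sigma3\sqrt{\frac{\log M}{n_V}},\,\tau\Big)=0 .$$

For $t=2$, fixed $\eta$ and large $M$, the radius and noise level in (a) are at least those in (3). So over finite classes, the smallest factor that any rule can guarantee has order exactly $\log\log M$, and the split attains it. Part (b) rules out $\eta=0$, and part (c) rules out a radius of smaller order. We do not claim that the power of $\eta$ is optimal, or that the factor is necessary within Lipschitz families.

### Proof

We use the units of Section 1. In each construction all models have the same norm, so

$$\mathcal E(f,g)=2\Big(\max_{g'}\langle f,g'\rangle-\langle f,g\rangle\Big).$$

**1. The class for (a)**

Let $Q=2^{44}$, let $K$ be large, and put $d_k=K^2Q^k$ for $0\le k\le K$. By Fact 3 there are codes $\mathcal C_k\subset\{\pm1\}^{d_k}$ of size at least $e^{d_k/8}$, in which distinct words have inner product at most $d_k/2$.

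Build a tree of depth $K$ in which the children of a node at depth $k-1$ are labelled by $\mathcal C_k$. Give each such node $v$ its own block $B_v$ of $d_k$ coordinates. There are at most $2^{d_1+\dots+d_k}\le e^{d_k}$ nodes at depth $k$.

Each leaf defines a model. If its path leaves the node $v$ at depth $k-1$ through the word $\chi$, the model equals $\chi/d_k$ on $B_v$. It vanishes on all blocks off its path. The number $M$ of leaves satisfies $d_K/8\le\log M\le d_K$, so $\log\log M\asymp K$.

At every internal node $v$, mark one child, with word $\xi_v$. Let the truth $g^*_\xi$ equal $\xi_v/4$ on $B_v$, for all $v$. A marked step contributes $1/4$ to $\langle g^*_\xi,g\rangle$, and any other step contributes at most $1/8$.

**2. Every rule has excess error of order $K$**

Draw the marks independently and uniformly. Let $\check\chi_k$ be the $k$th word on the path chosen by a given rule. Fix a node $v$ at depth $k-1$.

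If the signal on $B_v$ is deleted, the data become independent of $\xi_v$, and $\check\chi_k=\xi_v$ has probability $1/|\mathcal C_k|$. The likelihood ratio of the original law to this modified law has second moment $e^{d_k/16}$ under the modified law. By Cauchy–Schwarz,

$$Pr(\check\chi_k=\xi_v)\le\big(e^{d_k/16}e^{-d_k/8}\big)^{1/2}=e^{-d_k/32}.$$

The chosen path therefore contains a marked step with probability at most $\sum_ke^{d_{k-1}-d_k/32}<1/2$. Hence for some fixed $\xi$, the rule has excess error at least $K/4$ with probability at least $1/2$.

**3. The benchmark is bounded**

Fix $\xi$. We construct a rule that knows $\xi$ and observes $y=g^*_\xi+h+2Z$, where $|h|\le d_K$. By adding and subtracting an independent copy of $2Z$, it obtains

$$x=h+\nu Z_1,\qquad y'=g^*_\xi+h+\nu Z_2,\qquad\nu=\sqrt8,$$

with $Z_1,Z_2$ independent standard Gaussian vectors.

Let $w$ be a node at depth $k$ with parent $v$. Let $g_w$ be the model whose path passes through $w$ and follows marked children afterwards. Write $g_w=p_v+b_w+q_w$, where the three terms collect the steps before $k$, step $k$, and the steps after $k$. Then

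$$|p_v|^2\le2/d_1,\qquad|b_w|^2=1/d_k,\qquad|q_w|^2\le2/(Qd_k).$$

With maxima taken over the children $w$ of $v$, define

$$\Gamma_v=\frac{|h_{B_v}|}{\sqrt{d_k}}+\max_w|\langle h,q_w\rangle|,\qquad
\hat\Gamma_v=\Big(\frac{|x_{B_v}|^2}{d_k}-\nu^2\Big)_+^{1/2}+\max_w|\langle x,q_w\rangle| .$$

The rule flags the root and every internal node with $\hat\Gamma_v\ge1/32$. Its shortlist consists of the models $g_w$ with $w$ a child of a flagged node. It returns a shortlisted model maximizing $\langle y',g\rangle$.

*The estimates are accurate.* Use Gaussian tail bounds, Fact 4 with $x=2d_{k-1}$, and a union bound over nodes. With probability at least $1-6Ke^{-K^2}$, for all $k$, all $v$ at depth $k-1$ and all $w$ at depth $k$,

$$|\langle Z_1,h_{B_v}\rangle|\le2|h_{B_v}|\sqrt{d_k/Q},\qquad
\Big|\frac{|(Z_1)_{B_v}|^2}{d_k}-1\Big|\le\frac6{\sqrt Q},\qquad
|\langle Z_1,q_w\rangle|\le\sqrt{8/Q}.$$

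For $a,a_1,a_2\ge0$, the inequality $|X-a^2|\le a_1a+a_2$ implies $|X_+^{1/2}-a|\le a_1+\sqrt{a_2}$. Apply this with $a=|h_{B_v}|/\sqrt{d_k}$, $a_1=4\nu/\sqrt Q$ and $a_2=6\nu^2/\sqrt Q$. On the event above, for every $v$,

$$|\hat\Gamma_v-\Gamma_v|\le10\nu Q^{-1/4}<1/64 .$$

We work on this event from now on.

*Few nodes are flagged.* A flagged node $v$ other than the root has $\Gamma_v\ge1/64$. The restriction of $h$ to the blocks of $v$ and its descendants then has norm at least $\sqrt{d_k}\,\Gamma_v/2\ge1$. At a given depth, these sets of blocks are disjoint. So at most $Kd_K^2+1$ nodes are flagged.

*The shortlist contains an oracle.* Take a model that is optimal for $g^*_\xi+h$. If all its steps are marked, it is shortlisted through the root. Otherwise let its last unmarked step go from $v$ to $w$, so that the model is $g_w$. Let $w_0$ be the marked child of $v$. Optimality gives

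$$\tfrac18\le\langle g^*_\xi,g_{w_0}-g_w\rangle\le\langle h,g_w-g_{w_0}\rangle\le2\Gamma_v .$$

Thus $\hat\Gamma_v\ge1/16-1/64$, and $v$ is flagged.

*The final choice is nearly optimal.* Since $|b_w+q_w|^2\le2/d_k$, we have $|\langle Z_2,b_w+q_w\rangle|\le3$ for all $w$, except with probability $2Ke^{-K^2}$. The flags are independent of $Z_2$. So $|\langle Z_2,p_v\rangle|\le1$ for all flagged $v$, except with probability $2(Kd_K^2+1)e^{-d_1/4}$.

Outside these events, every shortlisted score $\langle y',g\rangle$ is within $4\nu<12$ of $\langle g^*_\xi+h,g\rangle$. The excess error is then at most 48. All the failure probabilities tend to zero as $K\to\infty$, uniformly in $\xi$ and $h$. Since $\log M\le d_K$, this proves (a).

**4. The class for (b) and (c)**

Take the standard basis $e_1,\dots,e_M$ of $\mathbb R^M$, and let $\ell=\sqrt{2\log M}$. Let $g^*=b\sum_{i\in S}e_i$, where $S$ has $k$ elements. For (b), take

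$$k=\lceil\log M\rceil,\qquad w=2\sqrt{\log k},\qquad b=\ell-2w .$$

For (c), take $k=1$ and $b=\ell/2$.

If $S$ is drawn uniformly, the posterior probabilities of the events $\{i\in S\}$ are ordered in the same way as the $y_i$. Hence any rule selects an index in $S$ with average probability at most

$$Pr\Big(b+\max_{i\le k}Z_i\ge\max_{i>k}Z_i\Big).$$

This tends to zero in both cases. Indeed $\max_{i>k}Z_i-\ell\to0$ in probability, and in case (b) we have $Pr(\max_{i\le k}Z_i>w)\le1/k$. Selecting an index outside $S$ costs $2b$. This proves both lower bounds on $\mathcal E$.

**5. The benchmarks in (b) and (c)**

In (c), a perturbation of norm at most $\sqrt{\log M}/3$ changes a difference of two coordinates by at most $\ell/3<b$. The oracle is then the same throughout the ball, so $\Delta_2=0$.

In (b), let $f=g^*+h$ with $|h|^2\le A^2k$, and let $y=f+Z$. Select the index with the largest $y_i$ in

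$$S'=S\cup\{i:y_i>\ell+1\}.$$

The set $I=S\cup\{i:|h_i|>1\}$ has at most $(1+A^2)k$ elements. Except with probability $2(1+A^2)/k+1/\ell$, we have $|Z_i|\le w$ on $I$ and $Z_i\le\ell$ for all $i$.

On this event $S'\subset I$, so the selected coordinate of $f$ is at least $\max_{S'}f_i-2w$. Some $i\in S$ has $h_i\ge-A$, so $\max_{S'}f_i\ge\ell-2w-A$. Every $i\notin S'$ has $f_i\le\ell+1+w$. The excess error is therefore at most $2(5w+A+1)$, which is at most $C\sqrt{\log\log M}$ for large $M$. ∎

## 6 Extended Corollary 1

Now let the training data and the validation covariates be random, and assume (N) conditionally on them. Fix $R,\beta\ge0$. Suppose the following hold on an event of probability at least $1-p$ that is determined by these data:

- the hypotheses of Corollary 1 are satisfied, and $r\le R$;
- some selection rule has excess error at most $\beta$ with probability at least $1-e^{-t}$, under Gaussian noise of level $(1+\eta)\sigma$, for every truth within distance $R+\rho_n$ of $\mathcal G(T)$.

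Then

$$Pr\Big(\mathcal E(g^*,\hat g)>C_{\kappa,\eta}\big[\beta\log(2J\log n)+\sigma^2n^{-3}\big]\Big)\le e^{-t}+p .$$

In this sense, an oracle inequality proved for any selection rule carries over to the split.

### Proof

On the given event, every point of the ball of radius $\rho_n$ around $g^*$ is within $R+\rho_n$ of $\mathcal G(T)$. Hence $\Delta_t(\rho_n,(1+\eta)\sigma)\le\beta$. Apply Corollary 1 conditionally and integrate. ∎

## 7 Appendix

We use the notation and units of the proof of Theorem 1. In Lemmas 2 and 3, $\check g$ is a rule satisfying (2) with $t\ge2$.

### Standard facts

1. If $F$ is 1-Lipschitz, then $\operatorname{Var}F(Z)\le1$ and $\mathbb Ee^{x(F(Z)-\mathbb EF(Z))}\le e^{x^2/2}$ for all $x$ (Boucheron, Lugosi and Massart 2013, Chapters 3 and 5).
2. We have $\mathbb E\sup\{\langle Z,g-g'\rangle:g,g'\in\mathcal G(T),\,|g-g'|\le R\}\le C\psi(R)$. This is Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8).
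3. The cube $\{\pm1\}^d$ contains at least $e^{d/8}$ points at pairwise Hamming distance at least $d/4$. This is the Varshamov–Gilbert bound (Massart 2007, Lemma 4.7).
4. For $x>0$, $Pr(|\chi_d^2-d|>2\sqrt{dx}+2x)\le2e^{-x}$ (Laurent and Massart 2000, Lemma 1).

### Lemma 1 (a first witness)

There is a witness at level $m(s)-C\zeta$ with $|\theta|^2\le2H$.

**Proof**

Since $s\le3/2$, the bound $|\theta|^2\le2H$ implies $s|\theta|\le\rho$.

Consider the first choice of $(H,\zeta)$. Cover the class by $N=N(u)$ closed balls of radius $u$. In the $i$th ball, choose a member $g_i$ of the class that minimizes $\mathcal E(g^*,\cdot)$. Then

$$\Phi(sZ)\le\max_iA_{g_i}(sZ)+2s\sup_{|g-g'|\le2u}\langle Z,g-g'\rangle .$$

By Fact 2 and Markov's inequality, the last term is at most $C\psi(u)=C\zeta$ with probability at least $7/8$. Put $\mu=m(s)-C\zeta$. Since $\Phi(sZ)\ge m(s)$ with probability at least $1/2$, the event $\{\max_iA_{g_i}(sZ)\ge\mu\}$ has probability at least $3/8$.

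Partition this event into events $E_1,\dots,E_N$ such that $A_{g_i}(sZ)\ge\mu$ on $E_i$. Discard those with probability below $1/(8N)$. The union $E$ of the remaining events has probability at least $1/4$.

Let $\theta$ equal $\theta_i=\mathbb E[Z\mid E_i]$ with probability $Pr(E_i)/Pr(E)$. Since $A_{g_i}$ is affine, $\Phi(s\theta_i)\ge A_{g_i}(s\theta_i)\ge\mu$. Jensen's inequality gives

$$Pr(E_i)\,e^{\langle v,\theta_i\rangle}\le\mathbb E\big[e^{\langle v,Z\rangle}1_{E_i}\big].$$

Summing over $i$ proves the last condition in (5). Taking $v=\theta_i$ gives $|\theta_i|^2\le2\log(1/Pr(E_i))\le2H$.

For the second choice, let $P$ project onto the span of $\mathcal G(T)-\tilde g$, so that $\Phi(z)=\Phi(Pz)$. By Markov's inequality, the event $\{\Phi(sZ)\ge m(s),\ |PZ|^2\le4d\}$ has probability at least $1/4$. Let $\theta$ have the law of $PZ$ conditioned on this event. It satisfies (5) with $\mu=m(s)$, and $|\theta|^2\le4d\le2H$. ∎

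### Lemma 2 (shrinking a witness)

Let $\alpha=s/\tau<1$. If $\theta$ is a witness at level $\mu$, then there is a witness $\theta'$ at level $\mu-\Delta$ with

$$\mathbb E|\theta'|^2\le\alpha\,\mathbb E|\theta|^2+\frac5{1-\alpha}.$$

Step 3 below is the usual change-of-measure bound on a conditional mean (Bobkov and Götze 1999; Russo and Zou 2016). For a different use of posterior means in the study of Gaussian suprema, see Zadik (2026).

**Proof**

**1. Condition on success without changing the prior**

Draw $Z$ independently of $\theta$, and run the rule on $Y=g^*+s\theta+\tau Z$. Let $W$ consist of $Y$ and the rule's random seed. By (2), the event

$$G=\{\mathcal E(g^*+s\theta,\check g)\le\Delta\}$$

has conditional probability $p(\theta)\ge1-e^{-2}\ge3/4$ given $\theta$. With $U$ an independent uniform variable on $[0,1]$, put

$$B=G\cap\{U\le3/(4p(\theta))\}.$$

Then $Pr(B\mid\theta)=3/4$, so $\theta$ keeps its law under $Pr'=Pr(\cdot\mid B)$. Write $\mathbb E'$ for expectation under $Pr'$. Define $\theta'=\mathbb E'[\theta\mid W]$, with its law taken under $Pr'$.

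**2. Check that $\theta'$ is a witness**

The first and third conditions in (5) pass from $\theta$ to $\theta'$ by Jensen's inequality. On $B$, identity (4) gives

$$A_{\check g}(s\theta)\ge\Phi(s\theta)-\Delta\ge\mu-\Delta .$$

The function $A_{\check g}$ is affine and is determined by $W$. Taking conditional expectations gives

$$\Phi(s\theta')\ge A_{\check g}(s\theta')\ge\mu-\Delta .$$

**3. Bound the second moment**

Let $V=\mathbb E|\theta|^2$ and $V'=\mathbb E'|\theta'|^2$. Write $\theta'=a(W)$ for a bounded measurable function $a$, and set

$$F=\langle a(W),\theta\rangle-\tfrac12|a(W)|^2,\qquad
\mathcal L=\alpha\langle\theta,Z\rangle+\tfrac12\alpha^2|\theta|^2 .$$

Here $\mathcal L$ is the log likelihood ratio of the law of $(\theta,W)$ to the law under which $Y\sim N(g^*,\tau^2I)$ is independent of $\theta$. Under the latter law, (5) bounds the mean of $e^F$ by 4. Hence $\mathbb Ee^{F-\mathcal L}\le4$, and so $\mathbb E'e^{F-\mathcal L}\le16/3$. By Jensen's inequality,

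$$\mathbb E'F\le\mathbb E'\mathcal L+\log(16/3).$$

Now $\mathbb E'F=V'/2$ and $\mathbb E'|\theta|^2=V$. Moreover $\mathbb E'\langle\theta,Z\rangle^2\le\frac43\mathbb E\langle\theta,Z\rangle^2=\frac43V$. Therefore

$$V'\le\alpha^2V+2\alpha\sqrt{4V/3}+2\log(16/3).$$

The middle term is at most $\alpha(1-\alpha)V+\frac{4\alpha}{3(1-\alpha)}$. Since $4/3+2\log(16/3)<5$, the claim follows. ∎

### Lemma 3 (short displacements)

If $|z|\le\rho$, then $\Phi(z)\le\big(4+16|z|^2/(\tau^2t)\big)\Delta$.

**Proof**

Suppose $|x\pm w|\le\rho$ and $|w|\le\tau\sqrt t/2$. Let $E_\pm$ be the event that $\mathcal E(g^*+x\pm w,\check g)>\Delta$. By (2), it has probability at most $e^{-t}$ when the mean of the data is $g^*+x\pm w$. By Cauchy–Schwarz, its probability when the mean is $g^*+x$ is at most

$$\big(e^{-t}e^{|w|^2/\tau^2}\big)^{1/2}\le e^{-3t/8}<\tfrac12 .$$

So some outcome avoids both events. The model $g$ selected at that outcome has excess error at most $\Delta$ for both truths. By (4),

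$$\Phi(x+w)+\Phi(x-w)\le2A_g(x)+2\Delta\le2\Phi(x)+2\Delta .$$

For $z\ne0$, let $k=\lceil2|z|/(\tau\sqrt t)\rceil$ and $\varphi_i=\Phi(iz/k)$ for $|i|\le k$. Each second difference of $(\varphi_i)$ is at most $2\Delta$. Since $\varphi_0=0$ and $\varphi_{-k}\ge0$,

$$\Phi(z)\le\varphi_k+\varphi_{-k}-2\varphi_0=\sum_{|i|<k}(k-|i|)(\varphi_{i+1}+\varphi_{i-1}-2\varphi_i)\le2k^2\Delta .$$

Finally, $k^2\le2+8|z|^2/(\tau^2t)$. ∎

## References

- *Training/Validation Split Theorem* (2016). Note dated November 1, 2016.
- Bartlett, P. and Mendelson, S. (2006). Empirical minimization. *Probab. Theory Related Fields* 135.
- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Cai, T. and Low, M. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25.
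- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.
- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.
- Feng, J. and Simon, N. (2020). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statist. Sinica* 30. arXiv:1903.12297.
- Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34.
- Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Lecué, G. and Mendelson, S. (2010). Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli* 16.
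- Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.* 6.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.
- Massart, P. (2007). *Concentration Inequalities and Model Selection.* Springer.
- Nguyen, A. T. and Nguyen, V. A. (2026). Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.
- Rigollet, P. and Tsybakov, A. (2012). Sparse estimation by exponential weighting. *Statist. Sci.* 27.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS.*
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
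- Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
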